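\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}

\title{Polynomial Depth--Width Lower Bounds for State Space Models\\ Simulating a Symmetric, Marginally Stable ReLU Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral state space models represent symmetric, marginally stable linear systems at a cost polylogarithmic in the sequence length $L$, whatever the spectral gap. We show that stacking layers cannot extend this guarantee to nonlinear systems, even in dimension polylogarithmic in $L$. The obstruction is the recurrence $x_t=x_{t-1}-2\relu(\ip{u_t}{x_{t-1}})u_t$ with unit inputs $u_t$. It preserves norms, never increases distances and has symmetric Jacobians. We prove that it nevertheless simulates every polynomial-time computation on polylogarithmically many bits, in polylogarithmic dimension, and that constant accuracy suffices to read the answer.

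Two unconditional lower bounds follow, for constant accuracy and every $\eta>0$. First, a stack of $k$ layers that summarizes an interval of its input by $B$ bits per layer can track this recurrence only if $k^8B\ge L^{1-\eta}$. In particular, spectral state space models of subpolynomial width with polynomially bounded weights need depth $L^{1/12-\eta}$. Second, a parallel-in-time method that accesses general symmetric, marginally stable cells through quasi-polynomially many bits needs $L^{1/3-\eta}$ rounds.

For arbitrary architectures the conclusion is conditional: circuits of polynomial size and polylogarithmic depth for the recurrence would place $\mathsf{SC}$ in non-uniform $\mathsf{NC}$.
\end{abstract}

\section{Introduction}

A sequence model should remember the distant past, and it should be computable in parallel along the sequence. Nonlinear recurrent networks have trouble with both requirements. State space models (SSMs) \cite{s4,lru,mamba} address them by keeping the recurrence linear,
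\[
x_t=Ax_{t-1}+Bu_t ,
\]
and moving all nonlinearity into position-wise maps between the layers of a stack.

For a single layer this design has a strong guarantee. Building on spectral filtering \cite{hsz}, Agarwal, Suo, Chen and Hazan \cite{stu} show that polylogarithmically many fixed filters represent a linear system with symmetric $A$ and $\|A\|\le1$. The number of filters does not depend on the spectral gap $\delta=1-\|A\|$, so long memory is essentially free. They call the resulting layer the Spectral Transform Unit (STU) and stack it with nonlinearities, but their theorem concerns one linear layer. We ask whether the stack has a corresponding guarantee.

\paragraph{Marginal stability for nonlinear systems.}
The natural counterpart of their assumption is a recurrence $x_t=f_t(x_{t-1})$ in $\R^d$ whose Jacobians are symmetric and have norm at most one. Such a system has no chaos and no exploding gradients. Enough layers can emulate a nonlinear recurrence, by carrying out one Picard or Newton iteration each \cite{lssl,deer,predict}. A gap-free guarantee would say that depth and width $\mathrm{poly}(d,\log L)$ are always enough.

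\paragraph{Geometric decay of information.}
There is a good reason to expect such a guarantee. A system that performs a hard sequential computation should pass through many more than $d$ possible states. These cannot all be equidistant in $\R^d$. To rearrange them arbitrarily without increasing any distance, the system has to shrink the whole configuration. In the natural construction, each step turns a fraction $1/\mathrm{poly}(d)$ of the energy (the squared norm) into \emph{waste}, a coordinate that is the same for all states. The signal then decays geometrically, and only $\mathrm{poly}(d)\log(1/\varepsilon)$ steps are visible at accuracy $\varepsilon$.

\paragraph{Recycling the waste.}
We show that this decay can be avoided. Encode a state $v$ by a sparse nonnegative unit vector $p_v$, with different codewords almost orthogonal. Suppose a routine computes a function $G$ but wastes half of the energy,
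\[
p_v\ \longmapsto\ \Big(\tfrac1{\sqrt2}\,p_{G(v)},\ \tfrac1{\sqrt2}\Big).
\]
At a small cost we can turn $p_v$ into the matrix $p_v\otimes p_v$. We then run the routine on its rows, one after another. Each row yields one waste coordinate, proportional to the norm of that row. These coordinates together form the vector $p_v/\sqrt2$, so \emph{the waste is a fresh copy of the input}. Feeding it back a few times converts almost all of the energy into $p_{G(v)}$. The remaining loss does not depend on how long the routine is, and so the construction can be nested.

\subsection{Our Contributions}

Our main result (Theorems~\ref{thm:tables} and~\ref{thm:gates}) is that a symmetric, norm-preserving recurrence with one ReLU simulates $R$ steps of an arbitrary computation on $D$ bits in dimension $\mathrm{poly}(D)$. At least half of the energy ends up in the answer. For polylogarithmic $D$ and elementary steps, the input has length polynomial in $R$. We derive three consequences, all at constant accuracy and in dimension polylogarithmic in $L$.
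\begin{itemize}
\item \textbf{Stacked models.} A stack of depth $k$ with $B$-bit interval summaries needs $k^8B\ge L^{1-\eta}$ (Theorem~\ref{thm:stack}). Corollary~\ref{cor:stu} gives a polynomial bound for the real-valued stacked STU of \cite{stu}.
\item \textbf{Parallel-in-time solvers.} For general symmetric, marginally stable cells, $L^{1/3-\eta}$ rounds are needed if the cells reveal at most quasi-polynomially many bits (Theorem~\ref{thm:rounds}). With a spectral gap $\delta$, the bound is $\delta^{-1/3+\eta}$.
\item \textbf{Arbitrary circuits.} Polynomial size and depth $\mathrm{poly}(d,\log L)$ are impossible unless $\mathsf{SC}$ lies in non-uniform $\mathsf{NC}$ (Corollary~\ref{cor:sc}). The same holds for online gradient descent on the squared hinge loss (Corollary~\ref{cor:variants}).
\end{itemize}

\subsection{Related work}

\paragraph{Spectral filtering.}
The guarantees of \cite{hsz,stu} are for linear systems. Dogariu et al.\ \cite{osf} and Galanti et al.\ \cite{distill} apply spectral filtering to $1$-Lipschitz nonlinear systems, predicting one step ahead from past observations. We study the different task of computing the state from the inputs alone, which is what a layer of a sequence model does.

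\paragraph{Parallel evaluation of nonlinear recurrences.}
Lim et al.\ \cite{deer} evaluate a recurrence by Newton iterations, each of which is a linear scan. Gonzalez et al.\ \cite{predict} relate the convergence of this method to the largest Lyapunov exponent. They obtain polylogarithmic time when the exponent is negative, with bounds that deteriorate as it approaches zero. We show that, for general Lipschitz cells, a polynomial deterioration is unavoidable. Lower bounds in parallel convex optimization \cite{nem,bubeck} hide a chain of nearly orthogonal directions and use a dimension larger than the number of rounds. Our dimension is polylogarithmic in the number of rounds.

\paragraph{Lower bounds for sequence models.}
Two recent works are closest to ours. Merrill et al.\ \cite{merrill} give complexity-theoretic barriers to parallelizing nonlinear RNNs. Their barrier to polylogarithmic depth uses polynomially many bits of precision and unrestricted dynamics. Zubi\'c et al.\ \cite{zubic} prove a depth hierarchy for SSMs on the composition of arbitrary functions, and our passage from layers to communication rounds is in the same spirit. What we add is that the hardness survives non-expansiveness, symmetry, small dimension and constant accuracy, imposed together.

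\paragraph{Tools.}
We use one-hot encodings of polynomials \cite{ks}, low-degree extensions and their local decoding \cite{bfls}, and a standard pointer-chasing argument \cite{nw}. The cone in Appendix~\ref{app:lower} is an instance of Minty's correspondence between monotone sets and non-expansive maps \cite{minty}. Recycling resembles repeat-until-success quantum circuits \cite{rus}, in which a failed attempt returns its input.

\section{Preliminaries}

Norms are Euclidean and logarithms are to base two.

\paragraph{Symmetric, marginally stable cells.}
We call $f:\R^d\to\R^d$ \emph{marginally stable} if it is $1$-Lipschitz, and \emph{symmetric} if it is the gradient of a function. For $f(x)=Ax+b$ these are the conditions $\|A\|\le1$ and $A=A^\top$.

\paragraph{The fold recurrence.}
A \emph{token} is a vector $u\in\R^d$ of norm one, or the zero vector, which we use for padding. Given a unit vector $x_0$ and tokens $u_1,\dots,u_L$, let
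\begin{equation}\label{eq:fold}
x_t=x_{t-1}-2\relu(\ip{u_t}{x_{t-1}})\,u_t .
\end{equation}
Each step, called a \emph{fold}, reflects one half-space onto the other. It is the reflection step of Motzkin and Schoenberg \cite{ms}. A fold is $1$-Lipschitz, positively homogeneous and norm-preserving, and it is the gradient of $\|x\|^2/2-\relu(\ip ux)^2$.

\paragraph{Stacked models.}
A model on sequences of length $L$ has \emph{depth $k$ and $B$-bit summaries} if, for every partition of $\{1,\dots,L\}$ into intervals, its output can be computed as follows. Each interval belongs to a party that sees the tokens in it and has unlimited computing power. In each of $k$ rounds, all parties simultaneously publish $B$ bits each. The party holding the last interval then produces the output.

This includes every stack of $k$ associative scans over a set of size $2^B$, in either direction, with arbitrary position-wise maps in between: each party publishes the product over its interval. Without the ReLU, \eqref{eq:fold} is a product of reflection matrices, and depth one with $B=O(d^2\log(dL))$ gives constant accuracy. The dependence of the transition on the token is therefore not by itself an obstacle.

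\paragraph{Stacked STU.}
Let $\mu(\alpha)=(\alpha-1)(1,\alpha,\dots,\alpha^{L-1})$, and let $(\sigma_j,\phi_j)$ be the eigenvalues and unit eigenvectors of $\int_0^1\mu(\alpha)\mu(\alpha)^\top d\alpha$. An STU layer \cite{stu} maps $h_{1:L}$ to $y_{1:L}$ by
\begin{equation}\label{eq:stu}
y_t=y_{t-2}+\sum_{i=1}^3M^u_ih_{t+1-i}+\sum_{j,\pm}\sigma_j^{1/4}M^\pm_jU^\pm_{t-2,j},
\qquad U^\pm_{t,j}=\sum_{i=0}^{t-1}(\pm1)^i\phi_j(i)h_{t-i}.
\end{equation}
A stacked STU of width $w$ alternates such layers, of input and output dimension at most $w$, with position-wise maps. Its readout is applied at the last position or after averaging over time. We call it \emph{$\Lambda$-bounded}, where $\Lambda\ge2$, if all matrices in \eqref{eq:stu} have norm at most $\Lambda$ and every position-wise map $g$, including the embedding and the readout, satisfies
\[
\|g(x)\|\le\Lambda(1+\|x\|),\qquad \|g(x)-g(y)\|\le\Lambda(1+\|x\|+\|y\|)\|x-y\| .
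\]
This covers ReLU networks and the gated linear units used in \cite{stu}.

\section{Simulation by Folds}

We state the simulation in two forms. The first allows each step to be an arbitrary map.

\begin{theorem}\label{thm:tables}
For every $\eta>0$ there is $C\ge1$ such that the following holds for all $D\ge2$ and $R\le2^D$. There are a dimension $d\le D^C$ and unit vectors $\vin(v),\vout(v)\in\R^d$ for $v\in\{0,1\}^D$, with
\[
\|\vout(v)-\vout(v')\|\ge0.9\qquad(v\ne v').
\]
For any maps $\pi_1,\dots,\pi_R$ of $\{0,1\}^D$ to itself, there is a token sequence under which \eqref{eq:fold} takes
\[
\vin(v)\quad\text{to}\quad\vout(\pi_R\circ\dots\circ\pi_1(v))\qquad\text{for every }v .
\]
The sequence consists of at most $D^CR^{3+\eta}$ consecutive blocks of at most $2^D$ tokens. Each block depends on at most one $\pi_i$. The length of each block, and the index $i$ on which it depends, are fixed in advance.
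\end{theorem}

The second form removes the factor $2^D$ when the steps are elementary. A \emph{gate} replaces at most three specified bits by a function of those bits, called its truth table.

\begin{theorem}\label{thm:gates}
For every $\beta>0$ there is $C$ such that the following holds for all $D\ge2$ and $R\le2^D$. If $\pi_1,\dots,\pi_R$ are gates, the simulation of Theorem~\ref{thm:tables} can be carried out with $d\le D^C$ and
\[
L\le C\,2^{D^\beta}R^C
\]
tokens in total. Once the locations of the gates are fixed, $L$ is fixed and each token depends on at most one truth table.
\end{theorem}

The proofs are in Appendix~\ref{app:sim}. If $D$ is polylogarithmic in $R$, a small enough $\beta$ makes $L$ polynomial in $R$.

\begin{remark}
The simulation is exact, but it does not rely on exact arithmetic. Folds are $1$-Lipschitz, so an error of $1/(10L)$ in each step changes $x_L$ by at most $1/10$. Hence $O(\log(dL))$ bits per coordinate suffice.
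\end{remark}

\section{Lower Bounds for Stacked Models}

In this section the initial state is $x_0=e_1$.

\begin{theorem}\label{thm:stack}
For every $\eta\in(0,1)$ there is $C$ such that the following holds for all large $L$ and all $d\ge(\log L)^C$. Suppose a model of depth $k\ge1$ with $B$-bit summaries, $B\ge1$, outputs the state $x_L$ of \eqref{eq:fold} to within $1/3$ on every token sequence. Then
\[
k^8B\ge L^{1-\eta}.
\]
\end{theorem}

An STU works with real numbers and long convolutions. Its filters, however, are mixtures of exponentials, and this gives it short approximate summaries.

\begin{corollary}\label{cor:stu}
For every $\eta\in(0,1)$ there is $C$ such that the following holds for all large $L$ and all $d\ge(\log L)^C$. Suppose a $\Lambda$-bounded stacked STU with $k\ge1$ layers, width $w$ and any number of filters outputs $x_L$ to within $1/4$ on every token sequence. Then
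\[
k^{12}\,w\log^2\Lambda\ge L^{1-\eta}.
\]
\end{corollary}

Thus, if $w$ and $\log\Lambda$ are $L^{o(1)}$, the stack needs polynomially many layers to match one recurrent layer with one neuron. The proofs are in Appendices~\ref{app:lower} and~\ref{app:stu}.

\section{General Parallel Methods}

Parallel-in-time solvers may gather far more information per round than a narrow stack. To cover them, suppose that party $t$ knows the whole map $f_t$. In each round the parties simultaneously publish messages of prescribed lengths, and the output is any function of the messages. Picard, Newton and parareal iterations are of this form when values and derivatives are read to finite precision.

\begin{theorem}\label{thm:rounds}
For every $\eta\in(0,1/3)$ and $c\ge1$ there is $C$ such that the following holds for all large $L$ and all $d\ge(\log L)^C$. Suppose a randomized protocol publishes at most $2^{(\log L)^c}$ bits in total. Suppose that, for all symmetric, marginally stable, norm-preserving and positively homogeneous cells $f_1,\dots,f_L$ on $\R^d$, it outputs $f_L\circ\dots\circ f_1(e_1)$ to within $1/3$ with probability at least $1/2$. Then it uses at least $L^{1/3-\eta}$ rounds.
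\end{theorem}

The dimension has to grow with $L$. For constant $d$, each party can publish a table of its cell on a fine grid, and one round suffices.

Theorem~\ref{thm:stack} does not cover attention, and the cells in Theorem~\ref{thm:rounds} have long descriptions. For the explicit recurrence \eqref{eq:fold} and arbitrary architectures we obtain a conditional bound. Recall that $\mathsf{SC}$ is the class of languages decidable in polynomial time and polylogarithmic space simultaneously. Non-uniform $\mathsf{NC}$ is the class decidable by Boolean circuits of polynomial size and polylogarithmic depth.

\begin{corollary}\label{cor:sc}
Suppose that Boolean circuits of size $\mathrm{poly}(d,L)$ and depth $\mathrm{poly}(d,\log L)$ compute the state $x_L$ of \eqref{eq:fold} to within $1/3$, given the tokens to $O(\log(dL))$ bits per coordinate. Then $\mathsf{SC}$ is contained in non-uniform $\mathsf{NC}$.
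\end{corollary}

Finally, neither a gap of exactly zero nor a negative Jacobian eigenvalue is essential.

\begin{corollary}\label{cor:variants}
(i) Theorems~\ref{thm:stack} and~\ref{thm:rounds} hold, with accuracy $1/12$, when every cell is multiplied by $1-\delta$ with $\delta=1/L$. In particular, $\delta^{-1/3+\eta}$ rounds are needed in dimension polylogarithmic in $1/\delta$.

(ii) Consider the recurrence
\begin{equation}\label{eq:hinge}
x_t=x_{t-1}-\relu(\ip{u_t}{x_{t-1}})\,u_t ,
\end{equation}
which is gradient descent with unit step on the convex losses $\frac12\relu(\ip{u_t}{x})^2$. With accuracy $1/4$, Corollary~\ref{cor:sc} holds for \eqref{eq:hinge}, and Theorem~\ref{thm:stack} holds with the conclusion $k^8B\ge L^{1/2-\eta}$.
\end{corollary}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:variants}.

\section{Conclusion}

Symmetry and marginal stability make long memory cheap for linear systems. For nonlinear systems they do not, even in polylogarithmic dimension, because the energy lost in one part of a computation can be recovered and used again. We do not know the optimal exponents, and the power of $\log L$ in the dimension grows as $\eta$ decreases. The construction relies on the positive homogeneity of ReLU, and we prove no lower bound for smooth activations such as $\tanh$.

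\appendix

\section{Proof of Theorems~\ref{thm:tables} and~\ref{thm:gates}}\label{app:sim}

We first set up notation and state three lemmas, whose proofs are in Section~\ref{app:lemmas}.

A \emph{register} is a set of coordinates, and it is \emph{empty} if they are all zero. A \emph{routine} is a sequence of folds whose tokens are supported on specified registers. It neither reads nor changes any other coordinate. By homogeneity, a routine that sends $y$ to $y'$ sends $\alpha y$ to $\alpha y'$ for every $\alpha\ge0$. Routines may use scratch registers, which are empty before and after. We omit these from the notation, and successive routines share them.

For distinct unit vectors $y,y'$, the \emph{fold from $y$ to $y'$} has token $(y-y')/\|y-y'\|$. By \eqref{eq:fold},
\begin{equation}\label{eq:rule}
\text{it sends $y$ to $y'$, and it fixes every $x$ with $\ip{x}{y-y'}\le0$.}
\end{equation}
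A \emph{word} of length $n$ over an alphabet $\Sigma$ is a unit vector $n^{-1/2}\sum_{i=1}^ne_{i,\sigma_i}\in\R^{n\times\Sigma}$. The inner product of two words is the fraction of positions at which their symbols agree. We use three elementary routines.
\begin{itemize}
\item \emph{Split.} For a fixed unit vector $\omega\in\R^j$, move any nonnegative vector $y$ to $(\omega_1y,\dots,\omega_jy)$ in $j$ empty registers. For each coordinate $a$, apply the fold from $e_a$ to $\omega\otimes e_a$. These folds have disjoint supports.
\item \emph{Merge.} For a fixed unit vector $y$ and any $\alpha\ge0$, move $\alpha y$ to the scalar $\alpha$ in an empty coordinate. This is one fold.
\item \emph{Erase.} For any word $y$ and any $\alpha\ge0$, move $\alpha y$ to the scalar $\alpha$ in an empty coordinate. Fix a symbol $\sigma^*$, and for all $i$ and all $\sigma\neq\sigma^*$ apply the fold from $e_{i,\sigma}$ to $e_{i,\sigma^*}$. By \eqref{eq:rule}, every symbol becomes $\sigma^*$. Then merge.
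\end{itemize}

\begin{lemma}[Lookup]\label{lem:lookup}
Let $0<\gamma<1$. Let $a_1,\dots,a_n$ be words in a common space $\R^N$ with $\ip{a_g}{a_h}\le\gamma/4$ for $g\ne h$, and let $b_1,\dots,b_n$ be nonnegative unit vectors. There is a routine sending
\[
(a_g,0,0)\ \longmapsto\ (0,\sqrt{1-\gamma}\,b_g,\sqrt\gamma)\qquad\text{for every }g .
\]
It uses $2N$ scratch coordinates. It consists of $O(N)$ folds that do not depend on the $b_g$, followed by $n$ folds, which we call its \emph{table}.
\end{lemma}

Next we define the code. Fix integers $m\ge1$ and $K\ge2$, and put
\[
\gamma=\frac1{6K},\qquad r=\lceil\log(1/\gamma)\rceil,\qquad \tau=m\lceil D^{1/m}\rceil .
\]
Choose a prime $q$ with $24K\tau<q\le48K\tau$, so that $\tau/(q-1)\le\gamma/4$. Choose $H\subseteq\F_q$ of size $\lceil D^{1/m}\rceil$, and assign the $D$ bit positions to distinct points of $H^m$. For $v\in\{0,1\}^D$, let $P_v:\F_q^m\to\F_q$ be the polynomial of degree less than $|H|$ in each variable that takes the bits of $v$ at these points and vanishes on the rest of $H^m$. Its total degree is at most $\tau$. The codeword of $v$ is the word
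\[
p_v=q^{-m/2}\sum_{z\in\F_q^m}e_{z,P_v(z)}\in\R^S,\qquad S=q^{m+1}.
\]
By the Schwartz--Zippel lemma, $\ip{p_v}{p_{v'}}\le\tau/q\le\gamma/4$ for $v\neq v'$.

A routine \emph{computes $G$ with efficiency $s$} if, on an input register, an output register and a waste coordinate, it sends
\[
(p_v,0,0)\ \longmapsto\ (0,\sqrt s\,p_{G(v)},\sqrt{1-s})\qquad\text{for every }v .
\]
Put $n_0=\min\{2^D,q^{(\tau+1)^3}\}$. A \emph{block} is a single fold or a table of at most $n_0$ folds. A routine is \emph{small} if it uses $S^{O(1)}$ coordinates and $S^{O(1)}$ blocks, with absolute constants in the exponents.

\begin{lemma}[Copying and single steps]\label{lem:local}
(i) There is a small routine, the \emph{copier}, sending $(p_v,0,0)$ to $(0,\sqrt{1-\gamma}\,p_v\otimes p_v,\sqrt\gamma)$ for every $v$.

(ii) Let $\pi$ be a gate, or let $m=1$ and $\pi$ be arbitrary. There is a small routine computing $\pi$ with efficiency $1-\gamma$. Its registers and block lengths depend only on the location of the gate in the first case, and do not depend on $\pi$ in the second.
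\end{lemma}

\begin{lemma}[Recycling]\label{lem:recycle}
Suppose a routine $\mathcal G$ computes $G$ with efficiency $s\ge1/2$. Then there is a routine computing $G$ with efficiency $s'\ge1-3\gamma$. It consists of $rS$ runs of $\mathcal G$ and $S^{O(1)}$ further blocks, and it uses $S^{O(1)}$ further coordinates. Given $s$, neither $s'$ nor the further blocks depend on $G$.
\end{lemma}

We now prove the theorems. Let $h=\lceil\log_KR\rceil\le D$, and pad the list $\pi_1,\dots,\pi_R$ with identities to length $K^h\le KR$. For $j=0,\dots,h$, divide the list into consecutive groups of $K^j$ maps. We construct, for each group, a routine computing its composition with efficiency $s_j\ge1/2$, where $s_j$ does not depend on the maps.

For $j=0$, use Lemma~\ref{lem:local}(ii). For the step from $j$ to $j+1$, apply Lemma~\ref{lem:recycle} to the routines of the $K$ subgroups. Run the resulting routines in series, with the output register of each serving as the input register of the next. Their $K$ waste coordinates form a fixed vector, which we merge into one coordinate. The efficiency is at least
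\[
(1-3\gamma)^K\ge1-3\gamma K=1/2 .
\]

The number $N_j$ of blocks satisfies $N_0\le S^{O(1)}$ and $N_{j+1}\le KrS\,N_j+S^{O(1)}$. Each level adds $S^{O(1)}$ coordinates, since all runs at the level below share their scratch registers. Hence
\begin{equation}\label{eq:count}
N_h\le S^{O(1)}(KrS)^h,\qquad d\le(h+1)S^{O(1)} .
\end{equation}
Set $\vin(v)=(p_v,0,0)$ and $\vout(v)=(0,\sqrt{s_h}\,p_v,\sqrt{1-s_h})$. For $v\ne v'$,
\[
\|\vout(v)-\vout(v')\|^2\ge2s_h(1-\gamma/4)\ge47/48 .
\]
Only blocks inside level-zero routines depend on the maps. Each depends on a single $\pi_i$, and the layout is fixed in advance.

For Theorem~\ref{thm:tables}, take $m=1$, so that $S\le(48KD)^2$. Take $K=D^a$, with the integer $a=a(\eta)$ so large that $K^\eta\ge48^2D^2r$ for all $D\ge2$. Then $KrS\le K^{3+\eta}$, and \eqref{eq:count} gives $N_h\le S^{O(1)}(KR)^{3+\eta}\le D^CR^{3+\eta}$ and $d\le D^C$.

For Theorem~\ref{thm:gates}, take $m=\lceil4/\beta\rceil$ and $K=D$. With constants depending on $\beta$, we have $S=D^{O(1)}$, $(KrS)^h\le(DR)^{O(1)}$ and $\log n_0=O(D^{3\beta/4}\log D)$. Therefore $L\le n_0N_h\le C2^{D^\beta}R^C$ and $d\le D^C$. \qed

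\subsection{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
Put $\ell=\gamma/4$. Split $a_g$ into $(\sqrt{1-\ell}\,a_g,\sqrt\ell\,a_g)$, and erase the second part into the waste coordinate. On the first scratch register, the output register and the waste coordinate, the current and the desired states are
\[
y_g=(\sqrt{1-\ell}\,a_g,\ 0,\ \sqrt\ell),\qquad y'_g=(0,\ \sqrt{1-4\ell}\,b_g,\ 2\sqrt\ell).
\]
The table consists of the folds from $y_g$ to $y_g'$ for $g=1,\dots,n$. For $h\ne g$,
\begin{align*}
\ip{y_h}{y_g-y'_g}&=(1-\ell)\ip{a_h}{a_g}+\ell-2\ell\le0,\\
\ip{y'_h}{y_g-y'_g}&=2\ell-4\ell-(1-4\ell)\ip{b_h}{b_g}\le0 .
\end{align*}
By \eqref{eq:rule}, the state $y_h$ is fixed by the folds before the $h$th. The $h$th fold sends it to $y'_h$, which the later folds fix.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Both parts rest on the following claim. Let $F\subseteq\F_q^m$ be an affine subspace of dimension at most two. For each $v$, let $b_v$ be a word with positions $z\in\F_q^m$, over an alphabet of size at most $q^2$. Suppose its symbol at $z$ is determined by $z$, $P_v(z)$ and $P_v|_F$. Then a small routine sends $(p_v,0,0)$ to $(0,\sqrt{1-\gamma}\,b_v,\sqrt\gamma)$.

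To prove the claim, partition $\F_q^m$ into $F$ and the sets $F'\setminus F$, where $F'$ ranges over the affine subspaces of dimension $\dim F+1$ that contain $F$. Each part $X$ makes up at least a fraction $1-1/q$ of its subspace $\bar X$, which is $F$ or $F'$. If $P_v$ and $P_{v'}$ differ on $\bar X$, they agree on at most a fraction $\tau/q$ of $\bar X$, and so on at most a fraction $\tau/(q-1)\le\gamma/4$ of $X$.

This has two consequences. First, the distinct restrictions $P_v|_X$, viewed as words, have inner products at most $\gamma/4$. There are at most $n_0$ of them, because $\dim\bar X\le3$. Second, $P_v|_X$ determines $P_v|_{\bar X}$, hence $P_v|_F$, and hence the symbols of $b_v$ on $X$.

The coordinates of $p_v$ with positions in $X$ hold $\sqrt{|X|/q^m}$ times the word of $P_v|_X$. Apply Lemma~\ref{lem:lookup} to each part, with the corresponding part of $b_v$ as the target. The outputs together form $\sqrt{1-\gamma}\,b_v$. The wastes form the fixed vector $(\sqrt{\gamma|X|/q^m})_X$, which we merge. This proves the claim.

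For (i), split $p_v$ into $q^m$ equal copies, indexed by $z_0\in\F_q^m$. Apply the claim to copy $z_0$, with $F=\{z_0\}$ and with the symbol $(P_v(z_0),P_v(z))$ at position $z$. Its output is $\sqrt{1-\gamma}\,q^{-m/2}e_{z_0,P_v(z_0)}\otimes p_v$. Together these outputs form $\sqrt{1-\gamma}\,p_v\otimes p_v$. Merge the wastes.

For (ii), take $b_v=p_{\pi(v)}$. If $\pi$ is a gate, let $F$ be the affine span of the points assigned to its bits. The polynomial $P_v$ is linear in $v$, so $P_{\pi(v)}-P_v$ is determined by those bits, and hence by $P_v|_F$. If $m=1$ and $\pi$ is arbitrary, let $F=\F_q$, so that $P_v|_F$ determines $v$. In both cases the claim applies, and for fixed $F$ the map $\pi$ affects only the targets of the lookups.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recycle}]
Let $I\in\R^S$ be the input register. We use scratch registers $X,Y_1,\dots,Y_r\in\R^{S\times S}$ and scalars $w_1,\dots,w_r$. For $j=1,\dots,r$, perform the following pass.
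\begin{enumerate}
\item Run the copier with input $I$, output $X$ and waste $w_j$. This empties $I$.
\item For each $a=1,\dots,S$, run $\mathcal G$ with row $a$ of $X$ as input, row $a$ of $Y_j$ as output and \emph{coordinate $a$ of $I$} as waste.
\end{enumerate}
Suppose that $I=\sqrt{E_j}\,p_v$ before pass $j$, where $E_1=1$. After the first step, $w_j^2=\gamma E_j$, and row $a$ of $X$ equals $\sqrt{(1-\gamma)E_j}\,p_v(a)\cdot p_v$. Since $p_v(a)\ge0$, this row is a nonnegative multiple of $p_v$. By homogeneity, the second step empties $X$ and leaves
\[
Y_j=\sqrt{s(1-\gamma)E_j}\;p_v\otimes p_{G(v)},\qquad I=\sqrt{(1-s)(1-\gamma)E_j}\;p_v .
\]
So the hypothesis holds for the next pass, with $E_{j+1}=(1-s)(1-\gamma)E_j\le2^{-j}$.

It remains to collect the result, which loses no energy. Column $b$ of $Y_j$ is a nonnegative multiple of the word $p_v$. Erasing it gives the scalar $\sqrt{s(1-\gamma)E_j}\,p_{G(v)}(b)$. For each $b$, these $r$ scalars form a nonnegative multiple of a fixed vector, which we merge into coordinate $b$ of the output register. That register then holds
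\[
\sqrt{s'}\,p_{G(v)},\qquad s'=s(1-\gamma)\sum_{j=1}^rE_j .
\]
Finally erase $I$, and merge the resulting scalar together with $w_1,\dots,w_r$ into the waste coordinate. Folds preserve norms, so
\[
1-s'=\gamma\sum_{j=1}^rE_j+E_{r+1}\le2\gamma+2^{-r}\le3\gamma .\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:stack} and~\ref{thm:rounds}}\label{app:lower}

Both theorems reduce to pointer chasing. We prove the version that we need at the end of this appendix.

\begin{lemma}\label{lem:pointer}
Let $\pi_1,\dots,\pi_R$ be independent uniformly random maps of a set of size $M$ to itself. Fix $v_0$ and put $v_i=\pi_i(v_{i-1})$. Player $i$ knows $\pi_i$. The players publish messages of prescribed lengths in $R-1$ simultaneous rounds, $Q$ bits in total. Then any function of the messages equals $v_R$ with probability at most $1/M+\sqrt{RQ/M}$.
\end{lemma}

In both reductions we fix $v_0$ and rotate $\R^d$ so that $\vin(v_0)=e_1$. A point within $1/3$ of $\vout(v_R)$ determines $v_R$. Player $i$ plays the role of every party whose data depend on $\pi_i$, and player $1$ also plays the parties whose data are fixed.

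\begin{proof}[Proof of Theorem~\ref{thm:stack}]
Suppose that $k^8B<L^{1-\eta}$. Let $C$ be given by Theorem~\ref{thm:tables}, and put
\[
R=k+2,\qquad J=(\log L)^CR^{3+\eta}.
\]
Let $M=2^D$ be the least power of two with $M\ge16R^2JB$. Since $R\le3k$ and $k\le L^{1/8}$,
\[
JM\le32(\log L)^{2C}R^{8+2\eta}B\le32\cdot3^{10}(\log L)^{2C}L^{1-\eta+\eta/4}\le L
\]
for large $L$. In particular $D\le\log L$. Theorem~\ref{thm:tables} therefore encodes $\pi_1,\dots,\pi_R$ in at most $J$ blocks and at most $L$ tokens, in dimension at most $(\log L)^C$. Pad the last block with zero tokens.

Run the model with the blocks as intervals. In one further round, the last party publishes $v_R$. This protocol is always correct. It has $k+1=R-1$ rounds and uses $Q\le kJB+D\le RJB$ bits. By Lemma~\ref{lem:pointer}, it succeeds with probability at most $1/M+1/4<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
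We first replace each lookup by a single cell. Let $\Pi$ be the projection onto a closed convex cone, and let $f=2\Pi-\mathrm{Id}$. This map is $1$-Lipschitz and positively homogeneous, and it is the gradient of $\|\Pi x\|^2-\|x\|^2/2$. It preserves norms because $\Pi x$ and $x-\Pi x$ are orthogonal.

In the setting of Lemma~\ref{lem:lookup}, put $c_g=(\sqrt{1-\gamma}\,b_g,\sqrt\gamma)$, and take the cone generated by the vectors $(a_g,c_g)$. We have $\ip{a_g}{a_h}\le\ip{c_g}{c_h}$ for all $g,h$, with equality when $g=h$. Hence
\[
(a_g,0)=\tfrac12(a_g,c_g)+\tfrac12(a_g,-c_g)
\]
is an orthogonal decomposition into a point of the cone and a point of its polar. It follows that $\Pi(a_g,0)=\frac12(a_g,c_g)$ and $f(a_g,0)=(0,c_g)$, which is the action of the lookup. Extend $f$ by the identity on the other coordinates. With this replacement, the construction for Theorem~\ref{thm:tables} uses at most $D^CR^{3+\eta}$ cells of the required kind, each depending on at most one $\pi_i$.

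Take $D=\lceil(\log L)^{c+1}\rceil$ and $R=\lceil L^{1/3-\eta}\rceil$. The dimension is polylogarithmic in $L$, and the number of cells is $O(D^CL^{1-2\eta})$, which is at most $L$ for large $L$. Pad with identity maps. By Lemma~\ref{lem:pointer}, applied after fixing the coins, a protocol with at most $R-1$ rounds succeeds on random $\pi_1,\dots,\pi_R$ with probability at most
\[
2^{-D}+\big(R\,2^{(\log L)^c-D}\big)^{1/2}<1/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pointer}]
Let $T_j$ consist of $v_1,\dots,v_j$ and the messages of the first $j$ rounds. Each item of $T_j$ is a function of one map and of earlier items, so the maps are independent given $T_j$. Let $\Delta_j$ be the expected total variation distance between the law of $v_{j+1}$ given $T_j$ and the uniform law. Then $\Delta_0=0$.

Fix $1\le j\le R-1$. Let $T'$ consist of $T_{j-1}$ and the message of player $j+1$ in round $j$. By conditional independence, $\pi_{j+1}$ has the same law given $T_j$ as given $T'$. Likewise $v_j=\pi_j(v_{j-1})$ has the same law given $T'$ as given $T_{j-1}$. Let $\varphi(T',v)\in[0,1]$ be the distance from uniform of the law of $\pi_{j+1}(v)$ given $T'$. Then
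\[
\Delta_j=\E\,\varphi(T',v_j)\le\Delta_{j-1}+\frac1M\sum_v\E\,\varphi(T',v).
\]
Let $Q_i$ be the total number of bits sent by player $i$. Given the other maps, $T'$ is determined by the bits of player $j+1$. So the mutual information satisfies $I(\pi_{j+1};T')\le Q_{j+1}$. The values $\pi_{j+1}(v)$ are independent, and therefore $\sum_vI(\pi_{j+1}(v);T')\le Q_{j+1}$. The inequalities of Pinsker and Jensen now give $\Delta_j\le\Delta_{j-1}+\sqrt{Q_{j+1}/M}$. By Cauchy--Schwarz, $\Delta_{R-1}\le\sqrt{RQ/M}$. A function of $T_{R-1}$ equals $v_R$ with probability at most $1/M+\Delta_{R-1}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:stu}}\label{app:stu}

We may assume that $k,w\le L$. We show that the output of the stacked STU can be computed to within $1/12$ by a model of depth $3k+1$ with short summaries.

There are at most $L$ filters, each of norm one, and $\sigma_j\le1$ because $\|\mu(\alpha)\|\le1$. Hence all activations have norm at most $(\Lambda L)^{O(k)}$. On such activations, each layer and each position-wise map magnifies errors by a factor of at most $(\Lambda L)^{O(k)}$. It therefore suffices to evaluate each layer with error $2^{-b}(\Lambda L)^{O(k)}$, where $b$ is a large enough constant multiple of $k^2\log(\Lambda L)$.

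\paragraph{A few exponentials approximate all filters.}
Replace each filter with $\sigma_j^{1/4}\le2^{-b}$ by zero. For the others, the eigenvector equation gives
\[
\sigma_j^{1/4}\phi_j(i)=\int_0^1g_j(\alpha)\,\alpha^i\,d\alpha,\qquad g_j(\alpha)=\sigma_j^{-3/4}(\alpha-1)\ip{\mu(\alpha)}{\phi_j},\qquad|g_j|\le2^{3b}.
\]
Put $n=\lceil\log L\rceil$. Divide $[0,1]$ into the intervals $[1-2^{-l},1-2^{-l-1}]$ for $0\le l<n$ and the interval $[1-2^{-n},1]$. Around the midpoint of each interval, take the complex disc whose radius is three times its half-length. On each such disc $|\alpha|\le1+1/L$, so $|\alpha^i|\le e$ for all $i<L$. Chebyshev interpolation of functions that are bounded and analytic on such a disc converges geometrically \cite[Theorem 8.2]{atap}. Thus $O(b)$ nodes per interval reproduce every function $\alpha\mapsto\alpha^i$, $i<L$, to within $2^{-4b}$. Integrating against $g_j$ gives
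\[
\Big|\sigma_j^{1/4}\phi_j(i)-\sum_{l=1}^{O(b\log L)}c_{jl}\,\alpha_l^{\,i}\Big|\le2^{-b}\qquad(0\le i<L).
\]
The nodes $\alpha_l\in[0,1]$ are the same for all $j$, and $|c_{jl}|\le2^{O(b)}$.

\paragraph{The protocol.}
Each layer takes three rounds. In the first, the party holding $[s,t]$ publishes $\sum_{i=s}^t(\pm\alpha_l)^{t-i}h_i$ for every $l$ and both signs. Each party can then compute $\sum_{j,\pm}\sigma_j^{1/4}M_j^\pm U^\pm_{i,j}$ at its own positions $i$, to the required accuracy. In the second round, each party publishes this vector and $h_i$ at its last two positions. Each party now knows $y_i-y_{i-2}$ at its own positions. In the third round, it publishes the sums of these differences over its even and over its odd positions, and this determines $y_i$. One last round performs the averaging over time, if the model has it.

Every published number has magnitude at most $2^{O(b)}$ and is needed to accuracy $2^{-O(b)}$. Therefore
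\[
B=O(wb^2\log L)=O(wk^4\log^2\Lambda\,\log^3L).
\]
The resulting model has error at most $1/4+1/12=1/3$. Theorem~\ref{thm:stack}, applied with $\eta/2$, gives $(3k+1)^8B\ge L^{1-\eta/2}$, and the corollary follows for large $L$. \qed

\section{Proof of Corollaries~\ref{cor:sc} and~\ref{cor:variants}}\label{app:variants}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Consider a machine that uses polynomial time and polylogarithmic space on inputs of length $n$. One step of it can be carried out by polynomially many gates on $D\le(\log n)^a$ bits, for a constant $a$. For each $j\le n$, test whether the input head is at position $j$, and if so record the $j$th input bit, which is built into the truth table of a gate. Then apply the transition function, a circuit of polylogarithmic size.

The whole computation thus consists of $R=\mathrm{poly}(n)$ gates at fixed locations, each depending on at most one input bit. We may assume that $R\le2^D$ and that the computation ends in one of two fixed configurations.

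Apply Theorem~\ref{thm:gates} with $\beta=1/a$. We obtain $\mathrm{poly}(n)$ tokens of polylogarithmic dimension. Each token is one of two fixed vectors, selected by one input bit, so their rounded values can be built into a circuit. The assumed circuit for \eqref{eq:fold} has size polynomial and depth polylogarithmic in $n$. Deciding which of the two final vectors is nearer to its output decides the language.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
For (i), the cells are positively homogeneous. Multiplying each by $1-1/L$ therefore multiplies the final state by $(1-1/L)^L\ge1/4$.

For (ii), a step of \eqref{eq:hinge} is the projection onto the half-space $\{x:\ip{u_t}x\le0\}$. Add one coordinate, with basis vector $e$, and put $n=100L$ and $\theta=\pi/n$. Replace each fold with token $u\neq0$ by $n$ projections with tokens
\[
\sin(j\theta)\,u-\cos(j\theta)\,e,\qquad j=1,\dots,n,
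\]
and replace each zero token by $n$ zero tokens.

Consider a unit vector $x$ orthogonal to $e$, and put $\alpha=\ip ux$. If $\alpha\le0$, every one of these projections fixes $x$, as the fold does. If $\alpha>0$, then after $j$ projections the component of the state in the plane of $u$ and $e$ is
\[
\alpha\cos^j\!\theta\,\big(\cos(j\theta)\,u+\sin(j\theta)\,e\big).
\]
For $j=n$ this is $-\alpha\cos^n\!\theta\;u$, which is within $\pi^2/(2n)$ of the result of the fold. Projections are $1$-Lipschitz, so the error after $L$ folds is at most $\pi^2/200<1/12$.

A model or circuit for \eqref{eq:hinge} with accuracy $1/4$ and length at least $100L^2$ therefore yields one for \eqref{eq:fold} with accuracy $1/3$ and length $L$. For stacked models the depth and the summary size are unchanged, since each party expands its own tokens. Both claims follow.
\end{proof}

\end{document}
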